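# Real Solvents of Quadratic Matrix Equations Arising from Damped Mass-Spring Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the equation $AX^2+BX+C=0$, with real $n\times n$ coefficients and nonsingular $A$, has a real solvent. Suppose that the nonreal eigenvalues are semisimple and that the Jordan blocks of the real ones have order at most two. We prove that a real solvent exists if and only if one matrix has full rank. This matrix is formed from the real eigenvectors and a generic combination of the angular momenta of the modes. Given the spectral data, a randomized elimination finds a real solvent, when there is one, in $O(n^4)$ exact arithmetic operations, or $O(n^3)$ for simple eigenvalues. For symmetric systems with positive definite $A$ and simple nonreal eigenvalues, we describe all real solvents and show that their existence problem contains the perfect matching problem for graphs. If real Jordan blocks of order three or nonreal blocks of order two are allowed, the existence problem becomes NP-hard. This holds for mass-spring networks with symmetric M-matrix coefficients, even when Eisenfeld's sufficient condition fails by at most an arbitrarily small fixed margin.

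**Key words.** quadratic matrix equation, real solvent, damped mass-spring system, M-matrix, matroid parity, NP-hardness

**AMS Subject Classification.** 15A24; 65F30; 05B35; 68Q17

## 1. Introduction

The subject of this paper is the quadratic matrix equation (QME)

$$AX^2+BX+C=0, \tag{1.1}$$

with $A,B,C\in\mathbb R^{n\times n}$ and $A$ nonsingular. Its solutions are called solvents. They correspond to the linear right factors $\lambda I-X$ of

$$Q(\lambda)=\lambda^2A+\lambda B+C. \tag{1.2}$$

The main source of (1.1) is the equation of motion $A\ddot q+B\dot q+Cq=0$, which a real solvent splits into two real first-order systems. We call $Q$ a *symmetric system* if $A,B,C$ are symmetric and $A$ is positive definite. We call it a *mass-spring network* if, moreover, $A=I$ and $B,C$ are strictly diagonally dominant M-matrices. Such a network consists of unit masses, joined to one another and to the ground by dampers and springs.

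Complex solvents exist under broad conditions. Every symmetric system has one, by the theorem of Krein and Langer [10], [7, Chapter 11]. Krupnik [11] showed that one exists whenever all Jordan blocks have order at most two. Neither statement holds over the reals, as $x^2+1=0$ shows. Yet a doubling, Bernoulli or Newton iteration run in real arithmetic can only converge to a real solvent.

Several sufficient conditions for a real solvent are known. Yu and Dong [18] developed a doubling algorithm for M-matrices $B,C$ with $B^{-1}C\ge0$, and obtained solvents under Eisenfeld's condition [5]

$$4\|B^{-1}A\|\,\|B^{-1}C\|<1. \tag{1.3}$$

For the same class with $A=I$, it also suffices that $B-C-I$ be a nonsingular M-matrix [19, 2]. Overdamped systems have real solvents [12], and the existence of real solvents was also considered by Davis [4]. Lightly damped systems satisfy none of the three conditions just named. In general, solvents can be described through invariant subspaces [7] or ordered Schur forms [8], but this leaves exponentially many candidates to examine even for simple eigenvalues.

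In this paper we give a necessary and sufficient condition under the following hypothesis:

$$\begin{gathered}\text{every nonreal eigenvalue is semisimple, and}\\ \text{every Jordan block of a real eigenvalue has order at most two.}\end{gathered} \tag{1.4}$$

Equivalently, the elementary divisors of $Q$ over $\mathbb R$ have degree at most two, which is the real analogue of Krupnik's hypothesis. It permits any mixture of underdamped, critically damped and overdamped modes, with repetitions. The condition is a rank test (Theorem 2.1), and its proof yields an algorithm. For symmetric systems with simple nonreal eigenvalues we determine all real solvents (Theorem 4.1). We then show that relaxing either half of (1.4) by one step makes the existence problem NP-hard. This happens already for mass-spring networks in the class of [18], arbitrarily close to the boundary of (1.3) (Theorem 5.1).

These results come from a connection between real solvents and the linear matroid parity problem. The combinatorial tools are not new. Skew-symmetric matrices with indeterminate weights were introduced by Tutte [17] and Lovász [14], and the min-max theorem we use is due to Lovász [15]. Our elimination follows the algebraic algorithms for matroid parity, see [3]. Our reductions start from a theorem of Hörsch, Kaiser and Kriesell [9], which refines one of Bérczi and Schwarcz [1].

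We write $\|\cdot\|$ for the spectral norm, and inequalities between matrices are entrywise. The submatrix of $M$ with column set $S$ is $M_S$, and the one with row set $S'$ and column set $S$ is $M[S',S]$. The eigenvalues and Jordan blocks of $Q$ are those of

$$L=\begin{bmatrix}0&I\\-A^{-1}C&-A^{-1}B\end{bmatrix}.$$

A pair $V\in\mathbb R^{n\times2n}$, $J\in\mathbb R^{2n\times2n}$ is a *standard pair* of $Q$ if $\Phi=\begin{bmatrix}V\\VJ\end{bmatrix}$ is nonsingular and $AVJ^2+BVJ+CV=0$. An example is $([I,0],L)$. The following facts are classical [7].

**Lemma 1.1** *Let $(V,J)$ be a standard pair of $Q$.*

*(a) The real solvents correspond bijectively to the $J$-invariant subspaces $\mathcal S$ with $\mathcal S\oplus\ker V=\mathbb R^{2n}$. If the columns of $Y$ form a basis of $\mathcal S$, the solvent is $VJY(VY)^{-1}$.*

*(b) If $Q=Q_1\oplus Q_2$ and the summands have no common eigenvalue, the real solvents of $Q$ are the direct sums of real solvents of $Q_1$ and $Q_2$.*

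Indeed, $\Phi J=L\Phi$ and $V=[I,0]\Phi$, and the range of $\begin{bmatrix}I\\X\end{bmatrix}$ is $L$-invariant exactly when (1.1) holds. Part (b) follows because an invariant subspace splits over disjoint parts of the spectrum. We shall also use the fact that real congruences of $Q$ and real affine changes of $\lambda$ induce bijections of the real solvents.

Section 2 proves the existence criterion, and Section 3 gives the algorithm. Underdamped symmetric systems are treated in Section 4 and the hardness theorem in Section 5. Section 6 works out an example from [18], and Section 7 lists some open questions.

## 2. A necessary and sufficient condition for the existence of real solvents

For each eigenvalue $\lambda$ with $\operatorname{Im}\lambda\ge0$, put

$$\mathcal P_\lambda=\ker\,(L-\lambda I)(L-\bar\lambda I)\subseteq\mathbb R^{2n}.$$

Hypothesis (1.4) says that $\mathbb R^{2n}$ is the direct sum of these spaces. Choose a basis of each $\mathcal P_\lambda$, and list its vectors together with the sums of any two of them. Doing this for all $\lambda$ gives vectors

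$$y_k=\begin{bmatrix}q_k\\p_k\end{bmatrix},\qquad k=1,\dots,N,\qquad N\le n(2n+1).$$

A state $y$ with position $q$ and velocity $p$ has the angular momentum matrix $\omega(y)=qp^T-pq^T$. Define

$$W(t)=\sum_{k=1}^N t_k\,\omega(y_k),\qquad t\in\mathbb R^N. \tag{2.1}$$

Finally, let the columns of $R$ consist of a real basis of $\ker Q(\lambda)$ for each real eigenvalue $\lambda$. The matrix $R$ may be empty.

**Theorem 2.1** *Under hypothesis (1.4), the following are equivalent.*

*(a) QME (1.1) has a real solvent.*

*(b) $\operatorname{rank}[W(t),R]=n$ for some $t$, and hence for all $t$ outside a proper algebraic subset of $\mathbb R^N$.*

*(c) $\mathbb R^n$ has a basis consisting of some of the pairs $q_k,p_k$ and some columns of $R$.*

**Proof.** Take $V=[I,0]$, so that $Vy_k=q_k$ and $VLy_k=p_k$.

(a) ⇒ (b). Let $\mathcal S$ be the invariant subspace of a real solvent. By the primary cyclic decomposition of $L|_{\mathcal S}$ and (1.4), $\mathcal S$ is a direct sum of lines spanned by real eigenvectors and of planes $\operatorname{span}(z_i,Lz_i)$, with each $z_i$ in some $\mathcal P_\lambda$.

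The map $\omega$ is quadratic. Thus, for the chosen basis $b_1,\dots,b_d$ of $\mathcal P_\lambda$,

$$\omega\Big(\sum_j c_jb_j\Big)=\sum_jc_j^2\,\omega(b_j)+\sum_{j<l}c_jc_l\big(\omega(b_j+b_l)-\omega(b_j)-\omega(b_l)\big).$$

Consequently $\sum_i\omega(z_i)=W(t)$ for some $t$. The vectors $Vz_i,VLz_i$ are linearly independent because $V$ is injective on $\mathcal S$, so their span is the range of $W(t)$. The eigenvector lines are mapped by $V$ into the range of $R$. Since $V\mathcal S=\mathbb R^n$, we obtain (b).

(b) ⇒ (c). Put $W=W(t)$. Choose columns of $R$ forming a basis of a complement of the range of $W$, and collect them in $Z$. The skew-symmetric matrix

$$\mathcal B(Z)=\begin{bmatrix}W&Z\\-Z^T&0\end{bmatrix} \tag{2.2}$$

is nonsingular. In fact, $Wx+Zc=0$ gives $Wx=0$ and $c=0$. Together with $Z^Tx=0$, this makes $x$ orthogonal to the ranges of both $W$ and $Z$, so $x=0$.

Now let $Z$ be any matrix with $s<n$ columns for which $\mathcal B(Z)$ is nonsingular, and write

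$$\mathcal B(Z)^{-1}=\begin{bmatrix}H&F\\-F^T&*\end{bmatrix},\qquad H^T=-H.$$

Then $HW-FZ^T=I_n$ and $-F^TZ=I_s$. Taking traces gives

$$n-s=\operatorname{tr}(HW)=2\sum_k t_k\,p_k^THq_k. \tag{2.3}$$

Hence $p_k^THq_k\ne0$ for some $k$. With $P=[q_k,p_k]$, the Schur complement of $\mathcal B(Z)$ in $\mathcal B([Z,P])$ is

$$P^THP=(p_k^THq_k)\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

So $\mathcal B([Z,P])$ is again nonsingular.

Initially $n-s=\operatorname{rank}W$ is even. Repeating this step therefore produces a square matrix $Z$ with $\mathcal B(Z)$ nonsingular. Its columns are independent and form the required basis.

(c) ⇒ (a). Replace each chosen pair $q_k,p_k$ by $y_k,Ly_k$. Replace each chosen column $x$ of $R$, with eigenvalue $\lambda$, by $\begin{bmatrix}x\\\lambda x\end{bmatrix}$. The span of these $n$ vectors is $L$-invariant, since each $y_k$ is annihilated by a quadratic polynomial in $L$. As $V$ maps them to a basis, Lemma 1.1 applies. □

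The implications (b) ⇒ (c) ⇒ (a) did not use (1.4), so the rank condition is sufficient for every real QME with nonsingular $A$.

Statement (c) also identifies all obstructions. We use the following theorem of Lovász [15]. Let $\mathcal F$ be a finite family of two-dimensional subspaces of a finite-dimensional vector space. The largest number of members of $\mathcal F$ whose sum is direct equals the minimum of

$$\dim\mathcal U+\sum_{i=1}^s\left\lfloor\frac{\dim(\mathcal U+\operatorname{span}\mathcal F_i)-\dim\mathcal U}{2}\right\rfloor \tag{2.4}$$

over all subspaces $\mathcal U$ and all partitions $\mathcal F_1,\dots,\mathcal F_s$ of $\mathcal F$.

**Corollary 2.1** *Assume (1.4), and let $n$ be even. Let $\mathcal F$ consist of the planes spanned by a pair $q_k,p_k$ or by two columns of $R$. Then (1.1) has no real solvent if and only if (2.4) is less than $n/2$ for some subspace $\mathcal U\subseteq\mathbb R^n$ and some partition of $\mathcal F$.*

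**Proof.** A basis as in Theorem 2.1(c) contains an even number of columns of $R$. Thus (c) says that $\mathbb R^n$ is the direct sum of $n/2$ members of $\mathcal F$. □

For odd $n$, apply the corollary to $Q(\lambda)\oplus(\lambda-a)(\lambda-b)$, where the real numbers $a\ne b$ are not eigenvalues of $Q$. By Lemma 1.1(b), this does not affect the existence of a real solvent.

## 3. An elimination algorithm for QME

The proof of Theorem 2.1 is constructive, and no choice made in it has to be revised.

**Algorithm 3.1** (Elimination for a real solvent)

**Step 1:** Choose $t_1,\dots,t_N$ independently and uniformly from $\{1,\dots,2n\}$, and form $W=W(t)$. If $\operatorname{rank}[W,R]<n$, report failure.

**Step 2:** Let $Z$ consist of columns of $R$ forming a basis of a complement of the range of $W$. Obtain $Z'$ by multiplying each column of $Z$ by its eigenvalue. Let $H$ be the leading $n\times n$ block of $\mathcal B(Z)^{-1}$.

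**Step 3:** While $Z$ has fewer than $n$ columns, choose $k$ with $p_k^THq_k\ne0$, put $P=[q_k,p_k]$, and set

$$\begin{aligned}H&\leftarrow H-HP(P^THP)^{-1}P^TH,\\ Z&\leftarrow[Z,\ q_k,\ p_k],\\ Z'&\leftarrow[Z',\ p_k,\ -A^{-1}(Bp_k+Cq_k)].\end{aligned}$$

**Step 4:** Return $X=Z'Z^{-1}$.

**Theorem 3.1** *Assume (1.4), and suppose that the eigenvalues, the matrix $R$ and bases of the spaces $\mathcal P_\lambda$ are given. In exact arithmetic, Algorithm 3.1 either reports failure or returns a real solvent. If a real solvent exists, the probability of failure is at most $1/2$. The algorithm uses $O(n^4)$ operations, and $O(n^3)$ if all eigenvalues are simple.*

**Proof.** By the block inversion formula, Step 3 keeps $H$ equal to the leading block of $\mathcal B(Z)^{-1}$. Hence (2.3) always supplies a pivot. Let $Y$ consist of the vectors used in the proof of (c) ⇒ (a). At termination $Z=VY$ and $Z'=VLY$, so $X$ is a solvent by Lemma 1.1.

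If a real solvent exists, some $n\times n$ minor of $[W(t),R]$ is a nonzero polynomial of degree at most $n$. By the Schwartz–Zippel bound [16], it vanishes at the chosen point with probability at most $n/(2n)$.

Steps 1, 2 and 4, together with the initial values $p_k^THq_k$, cost $O(Nn^2+n^3)$ operations. Each pass through Step 3 changes $H$ by a matrix of rank two, so $H$ and these $N$ values can be updated in $O(n^2+Nn)$ operations. There are at most $n/2$ passes. Finally, $N=O(n^2)$ in general and $N\le3n$ for simple eigenvalues. □

## 4. Real solvents of underdamped systems

Let $Q$ be a symmetric system whose eigenvalues are simple and nonreal. Denote those in the upper half-plane by $\lambda_1,\dots,\lambda_n$. Since they are simple, their eigenvectors can be normalized by

$$x_j^TQ'(\lambda_j)x_j=\mathrm i,\qquad j=1,\dots,n.$$

Write $\Psi=[x_1,\dots,x_n]=\Psi_1+\mathrm i\Psi_2$ with $\Psi_1,\Psi_2$ real. Part (a) below is a form of the known relation between the real and imaginary parts of complex modes [6, 13].

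**Theorem 4.1** *For such a system the following statements hold.*

*(a) $\Psi_1$ is nonsingular and $K=\Psi_1^{-1}\Psi_2$ is skew-symmetric.*

*(b) The real solvents correspond bijectively to the sets $S\subseteq\{1,\dots,n\}$ with $|S|=n/2$ and $\det K[S^c,S]\ne0$. In particular, they occur in pairs with complementary spectra.*

*(c) A real solvent exists if and only if*

$$\det\big[(t_j+t_l)K_{jl}\big]_{j,l=1}^n\not\equiv0 \tag{4.1}$$

*as a polynomial in $t_1,\dots,t_n$.*

**Proof.** The residue of $Q(\lambda)^{-1}$ at $\lambda_j$ is $-\mathrm i\,x_jx_j^T$. Since $Q(\lambda)^{-1}=O(|\lambda|^{-2})$, the residue theorem gives

$$\int_{-\infty}^{\infty}Q(\lambda)^{-1}\,d\lambda=2\pi\,\Psi\Psi^T.$$

On the real line $Q(\lambda)$ is never singular, and it is positive definite for large $|\lambda|$. The integral is therefore real and positive definite. Thus $\Psi_1\Psi_1^T-\Psi_2\Psi_2^T$ is positive definite and $\Psi_1\Psi_2^T+\Psi_2\Psi_1^T=0$. This proves (a).

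Each real invariant subspace of $L$ belongs to a set of eigenvalues $\{\lambda_j,\bar\lambda_j:j\in S\}$ and has dimension $2|S|$. Its image under $[I,0]$ is the range of $\Psi_1[I_S,K_S]$. This matrix is square and nonsingular exactly when $K[S^c,S]$ is. Lemma 1.1 and the identity $K[S,S^c]=-K[S^c,S]^T$ give (b).

For $0\ne y\in\mathcal P_{\lambda_j}$, the vectors $y,Ly$ form a basis of that plane. Hence $\omega(y)$ is a nonzero multiple of

$$\Psi_1\big(Ke_je_j^T-e_j(Ke_j)^T\big)\Psi_1^T.$$

The matrices (2.1) are thus precisely the matrices $\Psi_1(KT+TK)\Psi_1^T$ with $T$ real and diagonal. Since $R$ is empty, (c) follows from Theorem 2.1. □

To construct symmetric systems with prescribed behavior, we use the following form of the realization by self-adjoint triples [7].

**Lemma 4.1** *Let $J,G\in\mathbb R^{2n\times2n}$, where $G$ is nonsingular and both $G$ and $GJ$ are symmetric. Let $\mathcal N$ be an $n$-dimensional subspace such that*

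$$z^TGz=0,\qquad z^TGJz>0\qquad\text{for all }0\ne z\in\mathcal N. \tag{4.2}$$

*Then there is a symmetric system with a standard pair $(V,J)$ such that $\ker V=\mathcal N$. For rational data, its coefficients are rational and computable in polynomial time.*

**Proof.** Let the columns of $Y$ be a basis of $\mathcal N$, and put $V=Y^TG$. Then $V$ has rank $n$ and $VY=0$, so $\ker V=\mathcal N$. The matrix $VJY$ is symmetric positive definite. Let $A$ be its inverse.

If $Vz=VJz=0$, then $z=Yc$ and $A^{-1}c=0$. Hence $\Phi$ is nonsingular, and we may define $[C,B]=-AVJ^2\Phi^{-1}$. This makes $(V,J)$ a standard pair, and

$$Q(\lambda)V(\lambda I-J)^{-1}Y=AV(\lambda I+J)Y+BVY=I.$$

Therefore $Q(\lambda)^{-1}=Y^TG(\lambda G-GJ)^{-1}GY$ is symmetric, and so are $B$ and $C$. □

**Theorem 4.2** *For every simple graph on $n$ vertices there is a symmetric system of order $n$, with $B,C$ positive definite and with simple nonreal eigenvalues, whose real solvents correspond bijectively to the vertex sets $S$ such that the edges between $S$ and $S^c$ contain a perfect matching. In particular, it has a real solvent if and only if the graph has a perfect matching.*

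**Proof.** Let $K_0$ be a real skew-symmetric matrix whose entries above the diagonal are algebraically independent on the edges and zero elsewhere. Put $D=\operatorname{diag}(1,\dots,n)$ and

$$J=\begin{bmatrix}0&-D\\I&0\end{bmatrix},\qquad G=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad \mathcal N=\{(u,\varepsilon K_0u):u\in\mathbb R^n\}.$$

Since $GJ=I\oplus(-D)$, condition (4.2) holds for small $\varepsilon>0$. The eigenvalues of $J$ are $\pm\mathrm i\sqrt j$, and its real invariant subspaces are the coordinate spaces $\mathbb R^S\oplus\mathbb R^S$.

Such a space complements $\mathcal N$ exactly when $K_0[S^c,S]$ is square and nonsingular. By algebraic independence, this means that the edges between $S$ and $S^c$ contain a perfect matching. Apply Lemmas 4.1 and 1.1. Finally, replacing $Q(\lambda)$ by $Q(\lambda+s)$ with $s$ large makes $B$ and $C$ positive definite. □

Thus the appearance of matching theory in Corollary 2.1 cannot be avoided, even for systems with positive definite coefficients.

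## 5. NP-hardness for longer Jordan chains

If $4\|B^{-1}A\|\,\|B^{-1}C\|\le1$, the map $X\mapsto-B^{-1}C-B^{-1}AX^2$ sends the real ball $\|X\|\le2\|B^{-1}C\|$ into itself. A real solvent then exists by Brouwer's theorem. The situation changes as soon as the constant exceeds one.

**Theorem 5.1** *Fix $\theta>1$, and consider mass-spring networks with rational coefficients such that*

$$B^{-1}C\ge0,\qquad 4\|B^{-1}A\|\,\|B^{-1}C\|\le\theta. \tag{5.1}$$

*Deciding whether such a network has a real solvent is NP-hard. It remains so under either one of the following restrictions:*

*(i) every nonreal eigenvalue is simple, and all Jordan blocks have order at most three;*

*(ii) all Jordan blocks have order at most two.*

We reduce from the following problem, which is NP-hard by [9, Theorem 1 with $k=2$]. As noted there, this case was obtained independently by Bérczi, Csáji and Király.

> A multigraph is the union of two edge-disjoint spanning trees, and its edges are partitioned into pairs. Can the edges be split into two spanning trees, each containing one edge of every pair?

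Number the edges $1,\dots,m=2h$ so that the pairs are $\{2j-1,2j\}$. Let $M$ be the $h\times m$ signed incidence matrix with one vertex row deleted, and let $P=I_h\otimes[1,-1]$. The question is whether there is a set $S$ of $h$ edges such that

$$M_S,\quad M_{S^c},\quad P_S\quad\text{are nonsingular.} \tag{5.2}$$

We first encode (5.2) in a symmetric system and then turn that system into a network.

**Lemma 5.1** *For each of (i) and (ii), one can construct in polynomial time a rational symmetric system that satisfies the restriction, has no zero eigenvalue, and has a real solvent if and only if (5.2) has a solution.*

**Proof.** We define $J$ and $G$ as direct sums of blocks and apply Lemma 4.1.

*Main blocks.* There is one for each edge $e\in\{1,\dots,m\}$. In case (i), put $\sigma=(-1)^e$ and use coordinates $(\alpha_e,v_e,\alpha_e^*)$, with

$$J_e=\begin{bmatrix}\sigma e&\sigma&0\\0&\sigma e&1\\0&0&\sigma e\end{bmatrix},\quad G_e=\begin{bmatrix}0&0&1\\0&\sigma&0\\1&0&0\end{bmatrix},\quad G_eJ_e=\begin{bmatrix}0&0&\sigma e\\0&e&\sigma\\\sigma e&\sigma&0\end{bmatrix}.$$

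Here the star is only a label. The nonzero proper invariant subspaces of $J_e$ are the coordinate spaces of $\{\alpha_e\}$ and $\{\alpha_e,v_e\}$.

In case (ii), use coordinates $(\alpha_e,\beta_e,\alpha_e^*,\beta_e^*)$, with

$$J_e=\begin{bmatrix}0&-F_e\\E&0\end{bmatrix},\quad G_e=\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix},\quad E=\begin{bmatrix}0&1\\1&3\end{bmatrix},\quad F_e=\begin{bmatrix}1-3e&e\\e&0\end{bmatrix}.$$

Then $G_eJ_e=E\oplus(-F_e)$ and $F_eE=\begin{bmatrix}e&1\\0&e\end{bmatrix}$. The minimal polynomial of $J_e$ is $(\lambda^2+e)^2$. Its only nonzero proper real invariant subspace is $\ker(J_e^2+eI)$, the coordinate space of $\{\alpha_e,\beta_e^*\}$.

Below, terms involving $\beta$ are omitted in case (i), and terms involving $v$ are omitted in case (ii). The remaining blocks serve to make the mass matrix positive definite.

*Auxiliary blocks.* For each edge $e$, add the two blocks

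$$J=\begin{bmatrix}0&-c\\1&0\end{bmatrix},\qquad G=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad c=m+e\ \text{ and }\ c=2m+e,$$

with coordinates $(\xi_e,\xi_e^*)$ and $(\zeta_e,\zeta_e^*)$ respectively. They satisfy $GJ=\operatorname{diag}(1,-c)$ and have no nonzero proper real invariant subspace. Put $u=(\alpha,\beta,\xi,\zeta)$, let $u^*$ be the corresponding vector of starred coordinates, and define

$$\Gamma u=(M\alpha,\ P\beta,\ \alpha+\xi+\zeta).$$

The matrix $\Gamma$ has size $r\times2r$, where $r=3h$ in case (i) and $r=4h$ in case (ii).

*The last block.* On coordinates $(a,b)\in\mathbb R^r\oplus\mathbb R^r$, take

$$J=\begin{bmatrix}0&\Omega\\\Omega&0\end{bmatrix},\qquad G=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad \Omega=\operatorname{diag}(w+1,\dots,w+r),$$

with an integer $w\ge m$ to be chosen. Here $GJ=\Omega\oplus\Omega$.

From now on $J$ and $G$ denote the full direct sums. The blocks have pairwise disjoint spectra, zero is not an eigenvalue, and the required restriction holds. Define

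$$\mathcal N=\{z:\ u^*=\Gamma^Ta,\quad b=-\Gamma u,\quad Pv=0\}.$$

Its dimension is half that of the whole space.

*Verification of (4.2).* On $\mathcal N$ we have

$$z^TGz=2u^Tu^*+2a^Tb+\sum_e(-1)^ev_e^2=0.$$

Let $\mathcal N_0=\mathcal N\cap\{a=b=0\}$. On this subspace $u^*=0$ and $\alpha=-\xi-\zeta$, so

$$z^TGJz=\begin{cases}\|\xi\|^2+\|\zeta\|^2+\sum_e e\,v_e^2&\text{in case (i)},\\[2pt] \|\xi-\beta\|^2+\|\zeta-\beta\|^2+\|\beta\|^2&\text{in case (ii)}.\end{cases}$$

Both forms are positive definite on $\mathcal N_0$. On all of $\mathcal N$,

$$z^TGJz\ge\varphi(z)+w(\|a\|^2+\|b\|^2),$$

where $\varphi$ is the contribution of the main and auxiliary blocks.

Extend a rational basis of $\mathcal N_0$ to one of $\mathcal N$. In this basis $\varphi$ has a block matrix $[\Lambda_{jl}]_{j,l=1}^2$ with $\Lambda_{11}$ positive definite. The form $\|a\|^2+\|b\|^2$ has a matrix $0\oplus\Delta$ with $\Delta$ positive definite. Taking a Schur complement shows that (4.2) holds once

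$$w>\|\Delta^{-1}\|\,\|\Lambda_{22}-\Lambda_{21}\Lambda_{11}^{-1}\Lambda_{12}\|.$$

Such an integer is computable in polynomial time, for example by using Frobenius norms. By Lemmas 4.1 and 1.1, it remains to prove that $\mathcal N$ has a $J$-invariant complement exactly when (5.2) has a solution.

*From a complement to a solution.* Let $\mathcal S$ be an invariant complement. It is the direct sum of its intersections with the blocks, and in each main or auxiliary block it is a coordinate space. Let $\mathcal I$ be the set of coordinates of $u$ whose axes lie in $\mathcal S$. Let $\mathcal I'$ be the set of coordinates of $u$ whose starred axes do not lie in $\mathcal S$. The possibilities for a block are as follows.

- If it lies in $\mathcal S$, its $u$-coordinates belong only to $\mathcal I$.
- If it meets $\mathcal S$ trivially, its $u$-coordinates belong only to $\mathcal I'$.
- Otherwise it is a main block, and $\alpha_e$ belongs to both sets. In case (ii), $\beta_e$ then belongs to neither.

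It follows that

$$|\mathcal I|+|\mathcal I'|\ge2r. \tag{5.3}$$

The columns of $\Gamma_{\mathcal I}$ are independent. Indeed, a vector $u\in\ker\Gamma$ supported on $\mathcal I$, extended by zeros, lies in $\mathcal S\cap\mathcal N$. The columns of $\Gamma_{\mathcal I'}$ are independent as well. Since $\mathcal S+\mathcal N$ is the whole space, every $u^*$ is the sum of some $\Gamma^Ta$ and a vector vanishing on $\mathcal I'$, so $(\Gamma_{\mathcal I'})^T$ is surjective. By (5.3), both $\Gamma_{\mathcal I}$ and $\Gamma_{\mathcal I'}$ are square and nonsingular.

The third possibility above therefore cannot occur. In case (i) it would make (5.3) strict. In case (ii), each of $\mathcal I,\mathcal I'$ must contain $h$ of the $2h$ coordinates $\beta_e$. None of these lies in both sets, so each lies in one.

Thus $\mathcal I'$ is the complement of $\mathcal I$. Let $S$ be the set of edges whose main blocks lie in $\mathcal S$. The columns of $\Gamma$ belonging to $\xi_e$ and $\zeta_e$ are equal, so each of $\mathcal I,\mathcal I'$ contains exactly one of them. After ordering the columns, both submatrices are block triangular with a diagonal block $I_m$. Hence $M_S$ and $M_{S^c}$ are square and nonsingular, and in case (ii) so is $P_S$. In case (i), a vector $v\in\ker P$ supported on $S$, extended by zeros, lies in $\mathcal S\cap\mathcal N$, so $P_S$ is again nonsingular.

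*From a solution to a complement.* Let $S$ satisfy (5.2). Then $P_{S^c}$ is nonsingular too. Let $\mathcal S$ be the sum of the main blocks with $e\in S$, all the $\xi$-blocks, and the subspace $\{a=b\}$ of the last block. It is invariant and has half the total dimension. The corresponding matrices $\Gamma_{\mathcal I}$ and $\Gamma_{\mathcal I'}$ are nonsingular.

If $z\in\mathcal S\cap\mathcal N$, then $(\Gamma_{\mathcal I'})^Ta=0$. Hence $a=b=0$ and $u^*=0$. Now $\Gamma u=0$ with $u$ supported on $\mathcal I$, and $Pv=0$ with $v$ supported on $S$. Therefore $z=0$. □

**Lemma 5.2** *Fix $\theta>1$. From a rational symmetric system $Q_1$ with no zero eigenvalue, one can construct in polynomial time a rational mass-spring network $Q$ that satisfies (5.1) and has a real solvent if and only if $Q_1$ does. Each of the restrictions (i) and (ii) passes from $Q_1$ to $Q$.*

**Proof.** We first fix a system of order two, which will determine the signs of the entries. Put

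$$D_1=\begin{bmatrix}6&3\\3&6\end{bmatrix},\qquad D_0=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad Q_0(\lambda)=(\lambda+1)^2I_2-\delta(\lambda D_1+D_0).$$

We have

$$\delta^{-1}Q_0(-1+\sqrt\delta\,\mu)=\mu^2I_2-\sqrt\delta\,\mu D_1+(D_1-D_0),$$

and $D_1-D_0$ has two distinct positive eigenvalues. So $Q_0$ has four distinct nonreal eigenvalues for small $\delta>0$. Fix such a rational $\delta<1/5$ with $(1+4\delta)/(1-5\delta)^2\le\theta$.

No eigenvector of $Q_0$ is a multiple of a real vector. Otherwise, taking imaginary and real parts of $Q_0(\lambda)x=0$ would give a common eigenvector of $D_1$ and $D_0$, and there is none. The real and imaginary parts of an eigenvector therefore span $\mathbb R^2$, and $Q_0$ has a real solvent by Lemma 1.1.

Write $Q_1(\lambda)=\lambda^2A_1+\lambda B_1+C_1$. We can compute a rectangular rational matrix $U_0$ with $U_0^TU_0=A_1$. To do so, diagonalize $A_1$ by a rational congruence and express each pivot $p/q=pq/q^2$ as a sum of rational squares. The binary expansion of $pq$ gives such a sum of polynomial length, since a power of two is a square or twice a square.

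Let $U_0$ have $\nu$ rows, and let $\mathbf 1\in\mathbb R^{2\nu}$ be the vector of ones. Define

$$U=\tfrac12[U_0^T,-U_0^T,U_0^T,-U_0^T]^T,\qquad \widehat D_j=\frac1{2\nu}D_j\otimes\mathbf 1\mathbf 1^T,$$

$$\widehat B=UA_1^{-1}B_1A_1^{-1}U^T,\qquad \widehat C=UA_1^{-1}C_1A_1^{-1}U^T.$$

Then $U^TU=A_1$, and the columns of $U$ are orthogonal to those of $I_2\otimes\mathbf 1$. For rational $0<\eta\le1$, set

$$Q(\lambda)=(\lambda+1)^2I-\delta(\lambda\widehat D_1+\widehat D_0)+\eta(\lambda+1)\widehat B+\eta^2\widehat C.$$

Take as a basis the columns of $U$, those of $(2\nu)^{-1/2}I_2\otimes\mathbf 1$, and an orthonormal basis of their orthogonal complement. This shows that $Q$ is congruent to

$$\eta^2Q_1\big((\lambda+1)/\eta\big)\ \oplus\ Q_0(\lambda)\ \oplus\ (\lambda+1)^2I. \tag{5.4}$$

The eigenvalues of the first summand are $-1+\eta\mu$, where $\mu\ne0$ runs over the eigenvalues of $Q_1$. Choose $\eta$ so small that these are closer to $-1$ than any eigenvalue of $Q_0$, and that

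$$\eta\big(\|\widehat B\|_\infty+2\|\widehat C\|_\infty\big)<\frac{\delta}{2\nu}, \tag{5.5}$$

where $\|\cdot\|_\infty$ is the maximum row sum norm. Since $Q_0$ is fixed and $|\mu|$ is bounded by the norm of the companion matrix of $Q_1$, such an $\eta$ is computable in polynomial time. The summands in (5.4) now have disjoint spectra. This gives the assertion about (i) and (ii), and Lemma 1.1(b) gives the one about solvents.

The coefficients of $Q$ are

$$A=I,\qquad B=2I-\delta\widehat D_1+\eta\widehat B,\qquad C=I-\delta\widehat D_0+\eta\widehat B+\eta^2\widehat C.$$

All entries of $\widehat D_0$, $\widehat D_1$ and $\widehat D_1-2\widehat D_0$ are at least $1/(2\nu)$. By (5.5), the off-diagonal entries of $B$ and $C$ are negative, and $2C-B\ge0$. Moreover,

$$\|B-2I\|_\infty\le10\delta<2,\qquad \|C-I\|_\infty\le4\delta<1.$$

Thus $B$ and $C$ are strictly diagonally dominant M-matrices. In particular $B^{-1}\ge0$, and

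$$B^{-1}C=\tfrac12I+\tfrac12B^{-1}(2C-B)\ge0.$$

The spectral norm of a symmetric matrix is at most its row sum norm, so

$$4\|B^{-1}\|\,\|B^{-1}C\|\le\frac{4(1+4\delta)}{(2-10\delta)^2}\le\theta.\qquad\square$$

**Proof of Theorem 5.1.** Apply Lemma 5.1 and then Lemma 5.2. This is a polynomial-time reduction from (5.2). □

**Remark 5.1.** The construction supplies the eigenvalues and invariant subspaces explicitly, apart from those of the fixed system $Q_0$. The difficulty thus lies in selecting an invariant subspace, which is the task that Algorithm 3.1 performs efficiently under (1.4). Unless NP = coNP, nonexistence of a real solvent in either class of Theorem 5.1 cannot always be certified in polynomial time. All these networks have complex solvents, by the theorem of Krein and Langer.

## 6. An example

If the eigenvalues are simple and any $n$ of the $2n$ eigenvectors are independent, Lemma 1.1 shows that the only obstruction to a real solvent is an odd order with no real eigenvalue. Standard test problems need not have this independence property.

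**Example 6.1** Let $n\ge2$, $T=\operatorname{tridiag}(-1,3,-1)$, $\tau,\kappa>0$, and

$$A=I,\qquad B=\tau(T-e_1e_1^T-e_ne_n^T),\qquad C=\kappa T.$$

For $\tau=10$ and $\kappa=5$ this is Example 5.2 of [18]. Suppose instead that all eigenvalues are simple and nonreal, as they are for small $\tau$. *Then a real solvent exists if and only if $4$ divides $n$, and in that case there are exactly $\binom{n/2}{n/4}^2$ of them.*

To prove this, split $\mathbb R^n$ into the vectors that are symmetric and antisymmetric under reversal. In an orthonormal eigenbasis of $T$, the system becomes a direct sum of two systems of orders $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Each has the form

$$\lambda^2I+(\tau\lambda+\kappa)D-\tau\lambda ff^T,$$

where $D=\operatorname{diag}(d_j)$ has distinct entries. No entry of $f$ vanishes, because no eigenvector of $T$ has a zero first entry. By Lemma 1.1(b), a real solvent requires both orders to be even, that is, $4\mid n$.

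Assume this, and let $(\lambda,x)$ be an eigenpair of one summand. With $s=\lambda^2/(\tau\lambda+\kappa)$ and $\rho=\tau\lambda/(\tau\lambda+\kappa)$, we have

$$(sI+D)x=\rho\,(f^Tx)f.$$

If $f^Tx=0$, then $x$ is a multiple of a coordinate vector, which contradicts $f^Tx=0$. Hence $s+d_j\ne0$ for all $j$, the vector $x$ is proportional to $\big(f_j/(s+d_j)\big)_j$, and

$$\frac1\rho=\sum_j\frac{f_j^2}{s+d_j}.$$

Thus $s$ determines $\rho$, which determines $\lambda$, so distinct eigenvalues give distinct values of $s$. By Cauchy's determinant formula, any $n/2$ of the $n$ eigenvectors of the summand are independent. Every choice of $n/4$ of its $n/2$ conjugate pairs therefore gives a real solvent, and the count follows.

## 7. Concluding remarks

When the real elementary divisors have degree at most two, the existence of a real solvent is a linear matroid parity problem. It is decided by the generic rank of one matrix, and a solvent can be constructed by elimination. Allowing cubes of linear factors, or squares of irreducible quadratic factors, makes the problem NP-hard even for mass-spring networks.

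Three questions remain open. First, Theorem 3.1 counts exact operations and takes the spectral data as given. We have not proved a polynomial bound on the bit complexity for arbitrary rational coefficients satisfying (1.4), nor analyzed rounding errors. Second, the networks of Theorem 5.1 are dense, and we do not know whether tridiagonal chains are hard. Third, Example 6.1 suggests that light damping may admit a simpler answer. Let $n$ be even, $A=I$, $C$ diagonal with distinct positive entries, and $B$ symmetric, positive definite and irreducible. We do not know whether $X^2+\tau BX+C=0$ must have a real solvent for all sufficiently small $\tau>0$.
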